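\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\R_{\geq0}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\oT}{\mathbf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\yr}{y_{\mathrm{ref}}}
\newcommand{\step}[1]{\medskip\noindent\emph{Step #1}:}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\esslimsup}{ess\,lim\,sup}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\diag}{diag}

\title{Derivative-free funnel control with exact tracking and asymptotic inversion for nonlinear systems of subcritical growth}
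\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study output tracking for unknown nonlinear multi-input, multi-output systems of known relative degree $r\ge2$. The input may enter nonlinearly, within a positive definite sector, and the dynamics may grow like $\|y^{(j)}\|^{p/j}$, $p<r$, in the unmeasured output derivatives. We construct a model-free controller which measures only the noise-free tracking error. It keeps this error in any prescribed funnel containing its initial value, even if the funnel closes asymptotically or at a given finite time. The gains are unbounded, but the input is bounded, and the error and its first $r-1$ derivatives tend to zero. If the system is also monotone in the input with angle $\alpha<\pi/2$, then the input approaches that of the exact system inverse whenever the latter is uniformly continuous. Without such continuity, its asymptotic amplitude exceeds the ideal one by at most the factor $1/\cos\alpha$. In the worst case, this factor cannot be reduced by any causal controller with c\`adl\`ag inputs, even one that measures $y,\dots,y^{(r-1)}$ and knows all bounds.
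\end{abstract}

\section{Introduction}

\emph{Funnel control} goes back to \cite{IRS02}. It confines the tracking error of an unknown system to a prescribed, time-varying neighbourhood of zero, using only structural properties of the system; see the survey \cite{BIR25}. For systems of relative degree $r$, the theory is most complete when the first $r-1$ derivatives of the output are measured. The dynamics may then depend nonlinearly on these derivatives and on the input \cite{BLR18,BIR21}. Moreover, the tracking can be made \emph{exact}: the funnel may close asymptotically \cite{LT19,BIR21} or at a prescribed time \cite{Lan24} while the input stays bounded. A recent design for asymptotic tracking with prescribed performance is given in \cite{GVKB26}.

Less is known when only the output is measured. A switching controller for linear single-input systems was found in \cite{MD91}. It was followed by a backstepping design \cite{IRT07} and by the funnel pre-compensator \cite{BR18,Lan22}. Dennst\"adt, Schaa and Berger \cite{DSB25} obtained a much simpler controller for relative degree two by filtering the input, and Schaa and Berger \cite{SB26} extended it to every relative degree. In these two papers, the input gain is a constant matrix. The output derivatives enter linearly or through terms which are bounded whenever the output is, and the radius of the funnel is bounded away from zero. The input is shown to be bounded, but it is not compared with the input that the task requires. The simulations in \cite{DSB25} show that it can have large peaks. Related output feedback designs treat Euler--Lagrange systems \cite{PJ26,GPKBV26} and input constraints \cite{TB26}.

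\emph{High-gain observers} with saturated feedback \cite{EK92,AK99} apply to wider classes of systems. They have been combined with performance funnels in \cite{CK19,DBR20}, and with approximate inversion of the system in \cite{FK08}. Their parameters must exceed thresholds that depend on the system and on the initial state, a drawback pointed out in \cite{DSB25}. Exact convergence by output feedback is achieved by sliding modes when bounds on the system are known \cite{Lev03}, and by time-varying gains for known linear systems \cite{HK19}. Global results for regular controllers require a restriction on the growth in the unmeasured variables \cite{MPD94}.

This leaves two questions. Is exact tracking with prescribed transient behaviour and bounded input possible without derivatives and without known bounds? If so, how much additional input does the missing information cost? We answer both for systems of any known relative degree $r\geq 2$ whose input acts within a positive definite sector and whose growth in $y^{(j)}$ has exponent less than $r/j$. This class contains the systems of \cite{DSB25,SB26}. We assume noise-free measurements and references with $r$ bounded derivatives.

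Theorem~\ref{Thm:Main} provides one controller that enforces a given funnel with bounded input for all these systems and all initial values of the derivatives. The funnel may close arbitrarily fast, at a time $T\le\infty$. If the system is monotone in the input with angle $\alpha<\pi/2$, and $u^\star$ denotes the input computed by the exact inverse of the system, then
\[
 \limsup_{t\to T}\|u(t)-\bar u(t)\|\le\frac1{\cos\alpha}\,\esslimsup_{t\to T}\|u^\star(t)-\bar u(t)\|
\]
for every bounded, uniformly continuous $\bar u$. If $u^\star$ is uniformly continuous, the choice $\bar u=u^\star$ shows that the controller inverts the unknown system asymptotically. The choice $\bar u=0$ bounds the asymptotic input amplitude under merely measurable disturbances. Theorem~\ref{Thm:Lower} shows that this bound is optimal in the worst case, even among controllers that measure the derivatives and know all bounds. In this sense, the missing information costs nothing in the limit. To our knowledge, both answers are new already for the systems of \cite{DSB25}. The price is a controller with far larger gains than those in \cite{DSB25,SB26}.

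Several ingredients of the design are known. The saturated observer feedback is from \cite{EK92}. Scheduling observer and controller by one adaptive gain appears in \cite{BA05}, the pair of Lyapunov inequalities in Lemma~\ref{Lem:P} in \cite{PJ04,KK04}, and inversion by time-scale separation in \cite{HLS07}. From \cite{DSB25} we take the device of making a controller state follow a barrier signal within a funnel of constant radius. The main new step is an estimate of the unmeasured derivatives in terms of the funnel radius and the saturation level. It replaces the compact set of states which high-gain observer designs fix in advance.

\paragraph{Nomenclature:}
$\Rp=[0,\infty)$ and $a^+=\max\{a,0\}$. The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. For $M>0$, $\sat_M(a)=Ma/\max\{M,\|a\|\}$. The spaces $\cC^k$, $L^\infty$, $L^\infty_{\rm loc}$ and $W^{k,\infty}$ have their usual meaning. A function is c\`adl\`ag if it is right-continuous and has left limits. A matrix $P\in\R^{n\times n}$ acts on $(\R^m)^n$ as $P\otimes I_m$.

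\section{Problem formulation}

\subsection{System class}

Let $r\ge2$, $m\ge1$ and $t_0\ge0$. We consider systems
\begin{equation}\label{eq:Sys}
 y^{(r)}(t)=f\big(\oT(x)(t),u(t)\big),\qquad x=(y,\dot y,\dots,y^{(r-1)}),\qquad
 y|_{[0,t_0]}=y^0\in\cC^{r-1}([0,t_0],\R^m),
\end{equation}
with input $u(t)\in\R^m$ and output $y(t)\in\R^m$. For $t_0=0$, the initial condition prescribes $x(0)$. Neither the function $f\in\cC(\R^q\times\R^m,\R^m)$ nor the operator $\oT$ is known. The operator represents internal dynamics, delays and bounded measurable disturbances, and it belongs to the class used in \cite{BLR18,BIR21}.

\begin{definition}\label{Def:Op}
The class $\cT$ consists of the operators $\oT:\cC(\Rp,\R^{rm})\to L^\infty_{\rm loc}([t_0,\infty),\R^q)$ with the following properties.
\begin{enumerate}[(i)]
\item \emph{Causality}: if $t\ge t_0$ and $x=\tilde x$ on $[0,t]$, then $\oT(x)=\oT(\tilde x)$ on $[t_0,t]$.
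\item \emph{Local Lipschitz property}: for all $t\ge t_0$ and $\hat x\in\cC([0,t],\R^{rm})$ there are $h,\delta,c>0$ such that
\[
 \esssup_{[t,t+h]}\|\oT(x)-\oT(\tilde x)\|\le c\sup_{[t,t+h]}\|x-\tilde x\|
\]
for all continuous extensions $x,\tilde x$ of $\hat x$ that stay within distance $\delta$ of $\hat x(t)$ on $[t,t+h]$.
\item \emph{Boundedness}: $\oT$ maps uniformly bounded sets of functions to bounded subsets of $L^\infty$.
\end{enumerate}
\end{definition}

By causality, $\oT(x)$ is also defined on $[t_0,\omega)$ if $x$ is only given on $[0,\omega)$. For $x=(x_0,\dots,x_{r-1})$, we measure the size of the derivatives by
\[
 [x]_t\coloneqq1+\max_{1\le j\le r-1}\ \sup_{s\in[0,t]}\|x_j(s)\|^{1/j}.
\]

\begin{definition}\label{Def:Class}
We write $(f,\oT)\in\cS^{m,r}$ if $\oT\in\cT$ and, for every $B>0$, there are $\gamma_0,\gamma_1>0$ and $p\in[0,r)$ such that
\begin{equation}\label{eq:Growth}
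\begin{aligned}
 \|f(\oT(x)(t),a)\|&\le\gamma_1\big(\|a\|+[x]_t^p\big),\\
 \langle a,f(\oT(x)(t),a)\rangle&\ge\gamma_0\|a\|^2-\gamma_1[x]_t^p\|a\|
\end{aligned}
\end{equation}
for all $x\in\cC(\Rp,\R^{rm})$ with $\sup\|x_0\|\le B$, almost all $t\ge t_0$, and all $a\in\R^m$.
\end{definition}

\begin{rem}
The controller does not know $\gamma_0$, $\gamma_1$ or $p$. The systems of \cite{DSB25,SB26} satisfy \eqref{eq:Growth} with $p=r-1$, once $x(t)$ is appended to the values of the operator. The class $\cS^{m,r}$ also admits dead zones, superlinear growth in every derivative, and bounded, uniformly positive definite gain matrices that depend on time and state. We call the growth \emph{subcritical} because exponents $p>r$ must be excluded, see Remark~\ref{Rem:Growth}. The critical case $p=r$, which includes quadratic velocity terms for $r=2$, is not covered.
\end{rem}

The statements on inversion need one more property.

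\begin{definition}\label{Def:Angle}
A map $g:\R^m\to\R^m$ is \emph{monotone with angle} $\alpha\in[0,\pi/2)$ if it is injective and
\[
 \langle a-\tilde a,g(a)-g(\tilde a)\rangle\ge\cos\alpha\,\|a-\tilde a\|\,\|g(a)-g(\tilde a)\|\qquad\text{for all }a,\tilde a\in\R^m.
\]
\end{definition}

For $m=1$, every strictly increasing map has angle $0$. An affine map $a\mapsto g_0+\Gamma a$ with $\Gamma+\Gamma^\top>0$ has this property with $\cos\alpha=\min_{\|a\|=1}\langle a,\Gamma a\rangle/\|\Gamma a\|$.

\subsection{Control objective}

Let $T\in(t_0,\infty]$, let $\yr\in W^{r,\infty}(\Rp,\R^m)$, and let the funnel radius $\psi:[t_0,T)\to(0,\infty)$ be any continuous function. It may tend to zero at any rate as $t\to T$. The controller measures only $e=y-\yr$, and we assume $\|e(t_0)\|<\psi(t_0)$. The first objective is to achieve, with bounded input,
\[
 \|e(t)\|<\psi(t)\ \text{ on }[t_0,T),\qquad \lim_{t\to T}e^{(j)}(t)=0\ \text{ for }0\le j\le r-1.
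\]
Nothing is required after a finite time $T$. The second objective is to approach the \emph{ideal input} $u^\star$, which is defined along the closed-loop trajectory by
\begin{equation}\label{eq:Ideal}
 f\big(\oT(x)(t),u^\star(t)\big)=\yr^{(r)}(t).
\end{equation}
Computing $u^\star$ would require the model, the state, the disturbances and $\yr^{(r)}$.

\section{Controller design}

The controller uses coefficients $c_1,\dots,c_{r-1}$ that depend only on $r$. They come from the following lemma with $n=r-1$. It is of a known type \cite{PJ04,KK04}, and we include the proof for completeness. Let $A\in\R^{n\times n}$ be the shift $Aw=(w_2,\dots,w_n,0)$, and let $\Delta=\diag(1,\dots,n)$.

\begin{lem}\label{Lem:P}
For every $n\ge1$ there are $\kappa>0$ and a symmetric positive definite $P\in\R^{n\times n}$ whose last column $c=(c_1,\dots,c_n)^\top$ satisfies $c_n=1$ and
\[
 A^\top P+PA-\kappa cc^\top<0,\qquad \Delta P+P\Delta>0 .
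\]
\end{lem}

\begin{proof}
For $n=1$ take $P=1$ and $\kappa=2$. Given $P,c,\kappa$ in dimension $n$, consider on $\R^{n+1}$ the positive definite form
\[
 Mw^\top Pw+S^2,\qquad S=\tfrac\kappa2c^\top w+w_{n+1},\qquad M>0.
\]
The last column of its matrix is $(\frac\kappa2c^\top,1)^\top$. Its derivative along the vector field $(\Delta w,(n+1)w_{n+1})$ is
\[
 Mw^\top(\Delta P+P\Delta)w+2(n+1)S^2+\kappa S\,c^\top(\Delta-(n+1)I)w,
\]
which is positive definite for large $M$. Fix such an $M$. On the hyperplane $S=0$, the derivative along the shift equals $Mw^\top(A^\top P+PA-\kappa cc^\top)w$, so it is negative definite there. By Finsler's lemma, it becomes negative definite on $\R^{n+1}$ after subtracting a large multiple of $S^2$.
\end{proof}

This gives $c_1=1$ for $r=2$ and $c_1=c_2=1$ for $r=3$. Next, choose locally Lipschitz functions $\sigma:[t_0,T)\to(0,\infty)$ and $k_0:[t_0,T)\to\Rp$ such that, for some $\Lambda>0$,
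\begin{equation}\label{eq:Design}
\begin{gathered}
 \dot\sigma\le0,\qquad \dot k_0\ge0,\qquad |\dot\sigma|+\sigma\dot k_0\le\Lambda,\qquad \lim_{t\to T}k_0(t)=\infty,\\
 \sigma^r\le\psi,\qquad \|e(t_0)\|<\sigma(t_0)^r .
\end{gathered}
\end{equation}
Such functions exist for every funnel. Take a continuous positive $\tilde\sigma\le\psi^{1/r}$ with equality at $t_0$ and $\tilde\sigma(t)\to0$ as $t\to T$, and put
\[
 \sigma(t)=\inf_{s\in[t_0,T)}\big(\tilde\sigma(s)+\tfrac\Lambda2(s-t)^+\big),\qquad k_0(t)=\ln\frac{\sigma(t_0)}{\sigma(t)} .
\]
Then $0<\sigma\le\tilde\sigma$, and $\sigma$ is nonincreasing with Lipschitz constant $\Lambda/2$. The last condition in \eqref{eq:Design} holds for large $\Lambda$, because $\sigma(t_0)\to\tilde\sigma(t_0)$ as $\Lambda\to\infty$.

With the convention $z_r=0$, the controller is
\begin{equation}\label{eq:FC}
\boxed{
\begin{aligned}
 \chi&=\frac{\|e\|}{\sigma^r-\|e\|},\qquad \theta=\chi-\xi,\qquad \dot\xi=\lambda\,\frac{\theta^+}{1-\theta},\\
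 k&=k_0+\xi,\qquad L=\exp(k),\qquad \lambda=L/\sigma,\qquad N=k^6L,\\
 \dot z_j&=z_{j+1}+\binom r{j+1}(L\lambda)^{j+1}(e-z_0),\qquad j=0,\dots,r-1,\\
 u&=-\sat_{N^r}\Big(c_1k^2\lambda^re+k^5\sum_{j=1}^{r-1}c_j\lambda^{r-j}z_j\Big).
\end{aligned}}
\end{equation}
Its state is $(z,\xi)\in\R^{rm}\times\R$. The variable $\xi$ is nondecreasing and stays above $\chi-1$, so the gain $k$ becomes large when the error approaches the boundary $\sigma^r$. As $k$ grows, the loop separates into four time scales. The error decays at the rate $\lambda/k^3$, its derivatives settle at the rate $\lambda$, the input at the rate $k^5\lambda$, and the observer $z$ at the rate $L\lambda$.

A \emph{solution} of \eqref{eq:Sys}, \eqref{eq:FC} on $[t_0,\omega)$, $\omega\le T$, is a locally absolutely continuous triple $(x,z,\xi)$ which satisfies the initial conditions, the inequalities $\|e\|<\sigma^r$ and $\theta<1$, and the differential equations almost everywhere. It is \emph{maximal} if it has no proper extension to the right.

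\begin{thm}\label{Thm:Main}
Let $(f,\oT)\in\cS^{m,r}$ and $\yr\in W^{r,\infty}(\Rp,\R^m)$. Let $\sigma$, $k_0$ and the initial trajectory $y^0$ satisfy \eqref{eq:Design}, and choose any $z(t_0)\in\R^{rm}$ and $\xi(t_0)\ge\max\{2,\chi(t_0)\}$. Then the closed-loop system \eqref{eq:Sys}, \eqref{eq:FC} has a solution, and every maximal solution has the following properties.
\begin{enumerate}[(i)]
\item It is defined on $[t_0,T)$, and there is $\eps\in(0,1)$ with $\|e\|\le\eps\sigma^r\le\eps\psi$.
\item The signals $u$, $x$, $z$ and $\xi$ are bounded, and $\xi$ is constant near $T$.
\item For $0\le j\le r-1$, we have $e^{(j)}(t)/\sigma(t)^{r-j}\to0$, and hence $e^{(j)}(t)\to0$, as $t\to T$.
\end{enumerate}
Let $\cZ\subset\R^q$ be a compact set containing $\oT(x)(t)$ for almost all $t\in[t_0,T)$; such a set exists by (ii). Assume in addition that, for some $\alpha\in[0,\pi/2)$, the map $f(\zeta,\cdot)$ is monotone with angle $\alpha$ for every $\zeta\in\cZ$. Then \eqref{eq:Ideal} determines an essentially bounded function $u^\star$, and the following holds.
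\begin{enumerate}[(i),start=4]
\item For every bounded, uniformly continuous $\bar u:[t_0,T)\to\R^m$,
\begin{equation}\label{eq:Oracle}
 \limsup_{t\to T}\|u(t)-\bar u(t)\|\le\frac1{\cos\alpha}\,\esslimsup_{t\to T}\|u^\star(t)-\bar u(t)\| .
\end{equation}
\item If $\oT(x)$ and $\yr^{(r)}$ are uniformly continuous on $[t_0,T)$, then $u(t)-u^\star(t)\to0$ and $e^{(r)}(t)\to0$ as $t\to T$.
\end{enumerate}
\end{thm}

\begin{proof}
We use two elementary facts about a locally absolutely continuous function $g:[t',\omega)\to\R$.
\begin{enumerate}[(a)]
\item If $B$ is nondecreasing and $\dot g\le0$ almost everywhere on $\{g>B\}$, then $g\le\max\{g(t'),B\}$.
\item If $B$ is constant and $\dot g\le-h$ almost everywhere on $\{g>B\}$, where $h\ge0$ and $\int_{t'}^\omega h=\infty$, then $g\le B$ near $\omega$.
\end{enumerate}

\step1 We show that a maximal solution exists. The closed loop is a functional differential equation whose right-hand side is a continuous function of $\oT(x)(t)$ and of $(t,x,z,\xi)$ in the relatively open set
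\[
 \cE=\big\{(t,x,z,\xi)\in[t_0,T)\times\R^{2rm}\times(1,\infty)\ \big|\ \|x_0-\yr(t)\|<\sigma(t)^r,\ \theta<1\big\}.
\]
The initial point lies in $\cE$. We apply the existence theorem \cite[Thm.~B.1]{IR09} in the form used in \cite{BIR21,DSB25,SB26}. It states that such a problem has a solution, that every solution extends to a maximal one, and that the closure of the graph of a maximal solution is not a compact subset of $\cE$.

Fix a maximal solution on $[t_0,\omega)$ and a time $t_1\in(t_0,\omega)$. All estimates below are on $[t_1,\omega)$, and hold almost everywhere where appropriate. The letter $C$ denotes positive constants which may depend on the solution but not on $t$. ``Eventually'' means on some interval $[t',\omega)$, and all limits are for $t\to\omega$. The functions $k\ge2$, $L$, $N$ and $\lambda$ are nondecreasing. For functions of time we write $g'=\dot g/\lambda$, and we set
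\[
 b\coloneqq\xi'=\frac{\theta^+}{1-\theta},\qquad \beta\coloneqq k'=\frac{L'}L,\qquad \rho\coloneqq-\frac{\sigma'}\sigma .
\]
By \eqref{eq:Design},
\begin{equation}\label{eq:Rates}
 0\le\rho\le\Lambda/L,\qquad 0\le\beta\le b+\Lambda/L .
\end{equation}

\step2 We bound the unmeasured derivatives in terms of the gain. Let
\[
 E(t)\coloneqq1+\esssup_{[t_0,t]}\|e^{(r)}\|<\infty .
\]
On every interval $J\subset[t_0,\omega)$ of length $h$, the Landau--Kolmogorov inequality gives
\begin{equation}\label{eq:LK}
 \sup_J\|e^{(j)}\|\le C\Big(h^{-j}\sup_J\|e\|+h^{r-j}\esssup_J\|e^{(r)}\|\Big),\qquad 0\le j<r,
\end{equation}
with $C$ depending only on $r$. Put $h_0=t_1-t_0$ and cover $[t_0,t]$ by subintervals of length $h_0E(t)^{-1/r}$. Since $\|e\|\le\sigma(t_0)^r$, we get $\sup_{[t_0,t]}\|e^{(j)}\|\le CE(t)^{j/r}$, and thus $[x]_t\le CE(t)^{1/r}$. The output is bounded, so \eqref{eq:Growth} applies. With $\mu\coloneqq p/r<1$, it yields
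\begin{equation}\label{eq:Sector}
 \|e^{(r)}\|\le C(\|u\|+E^\mu),\qquad \langle u,e^{(r)}\rangle\ge\gamma_0\|u\|^2-CE^\mu\|u\| .
\end{equation}
As $\|u\|\le N^r$ and $N$, $E$ are nondecreasing, $E\le E(t_1)+C(N^r+E^\mu)$. Therefore
\begin{equation}\label{eq:E}
 E\le CN^r .
\end{equation}

Now apply \eqref{eq:LK} to $J=[t-h,t]$ with $h=h_0\sigma(t)/(\sigma(t_0)N(t))\le h_0$. On $J$ we have $\sigma\le\sigma(t)+\Lambda h\le C\sigma(t)$, so $\|e^{(j)}\|\le C\sigma^{r-j}N^j$. For the scaled variables
\[
 \eta_j\coloneqq\frac{e^{(j)}}{\sigma^{r-j}L^j}=\frac{\lambda^{r-j}e^{(j)}}{L^r},\qquad 0\le j\le r,
\]
we obtain $\|\eta_0\|<1$ and, for $0\le j<r$,
\begin{equation}\label{eq:Eta}
 \|\eta_j\|\le Ck^{6j},\qquad \eta_j'=\eta_{j+1}+\big((r-j)\rho-j\beta\big)\eta_j .
\end{equation}
Since $(1-\|\eta_0\|)^{-1}=1+\chi<2+\xi\le2k$, we also have
\begin{equation}\label{eq:Theta}
 \theta'=\chi'-b,\qquad |\chi'|\le4k^2(\|\eta_1\|+r\rho).
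\end{equation}
In particular, $|\chi'|\le Ck^8$. As $b$ is a nondecreasing function of $\theta$, fact~(a) gives
\begin{equation}\label{eq:Beta}
 b\le Ck^8,\qquad \beta\le Ck^8 .
\end{equation}

Suppose that $\omega<T$ and $k$ is bounded. Then $1/\sigma$, $\chi$, $b$ and $x$ are bounded, and $z$ solves a linear equation with bounded data on a bounded interval. The graph of the solution then has compact closure in $\cE$, contrary to Step~1. Hence $k\to\infty$ if $\omega<T$. If $\omega=T$, then $k\ge k_0\to\infty$ as well.

\step3 We show that $u$ is close to the derivative feedback
\[
 v\coloneqq-c_1k^2\lambda^re-k^5\sum_{j=1}^{r-1}c_j\lambda^{r-j}e^{(j)} .
\]
Let $\nu=L\lambda$ and $\tilde z_j=\nu^{r-j}(e^{(j)}-z_j)$ for $0\le j\le r$, so that $\tilde z_r=e^{(r)}$. Then
\[
 \dot{\tilde z}_j=\nu\Big(\tilde z_{j+1}-\binom r{j+1}\tilde z_0\Big)+(r-j)\frac{\dot\nu}\nu\tilde z_j,\qquad 0\le j<r .
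\]
The constant matrix in this system has characteristic polynomial $(s+1)^r$. A quadratic Lyapunov function $W$ for this matrix, evaluated at $(\tilde z_0,\dots,\tilde z_{r-1})$, therefore satisfies
\begin{equation}\label{eq:W}
 \dot W\le\nu(-a_0W+CE^2)+C\frac{\dot\nu}\nu W
\end{equation}
with some $a_0>0$. By \eqref{eq:Beta}, $\dot\nu/\nu^2=(2\beta+\rho)/L\to0$. Fact~(a) and $E\ge1$ now give $\|\tilde z_j\|\le CE$.

Consequently, the argument of the saturation in \eqref{eq:FC} differs from $-v$ by at most $Ck^5E/L$, which is $o(N^r)$ by \eqref{eq:E}. By \eqref{eq:Eta}, also $\|v\|\le CL^rk^{5+6(r-1)}=CN^r/k$. So the saturation is eventually inactive, and then
\begin{equation}\label{eq:uv}
 \|u-v\|\le Ck^5E/L .
\end{equation}
Put $\delta\coloneqq E^\mu+k^5E/L$. From \eqref{eq:Sector} and \eqref{eq:uv} we get $\langle v,e^{(r)}\rangle\ge\gamma_0\|u\|^2-C\delta\|u\|-C\delta^2$. Young's inequality and $\|u\|^2\ge\frac12\|v\|^2-C\delta^2$ show that eventually
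\begin{equation}\label{eq:Sectorv}
 \langle v,e^{(r)}\rangle\ge\tfrac{\gamma_0}4\|v\|^2-C\delta^2,\qquad \|e^{(r)}\|\le C(\|v\|+\delta).
\end{equation}
Finally, \eqref{eq:E} and $p<r$ imply
\begin{equation}\label{eq:Delta}
 k\delta/L^r\le Ck\big(k^{6p}L^{p-r}+k^{5+6r}/L\big)\to0 .
\end{equation}

\step4 We derive a Lyapunov inequality which holds however large $\beta$ is. With $n=r-1$ and $P$ from Lemma~\ref{Lem:P}, define
\[
 w\coloneqq k^3(\eta_1,\dots,\eta_n)+(\eta_0,0,\dots,0),\qquad S\coloneqq\sum_{j=1}^nc_jw_j,\qquad V\coloneqq\langle w,Pw\rangle .
\]
Then $v=-k^2L^rS$. By \eqref{eq:Eta},
\begin{equation}\label{eq:Eta0}
 \eta_0'=k^{-3}(w_1-\eta_0)+r\rho\eta_0,\qquad
 (k^3\eta_j)'=k^3\eta_{j+1}+\big(3\beta/k+(r-j)\rho-j\beta\big)k^3\eta_j .
\end{equation}
Using $\rho\le Ck^{-3}$, we obtain
\begin{gather*}
 w'=Aw-\beta\Delta w+(0,\dots,0,k^3\eta_r)+Q,\\
 \|Q\|\le C(\beta/k+k^{-3})\|w\|+C(\beta+k^{-3})\|\eta_0\| .
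\end{gather*}
Since $c$ is the last column of $P$,
\[
 V'=\langle w,(A^\top P+PA)w\rangle-\beta\langle w,(\Delta P+P\Delta)w\rangle+2k^3\langle S,\eta_r\rangle+2\langle w,PQ\rangle .
\]
By \eqref{eq:Sectorv},
\[
 2k^3\langle S,\eta_r\rangle=-2kL^{-2r}\langle v,e^{(r)}\rangle\le-\tfrac{\gamma_0}2k^5\|S\|^2+Ck\delta^2L^{-2r}.
\]
Eventually $\gamma_0k^5/2\ge\kappa$. By Lemma~\ref{Lem:P}, the sum of the first three terms of $V'$ is then at most $-3a_1(1+\beta)V+Ck\delta^2L^{-2r}$ for some $a_1>0$. By Young's inequality and $k\to\infty$, the last term is eventually at most $2a_1(1+\beta)V+C_1(\beta+k^{-3})\|\eta_0\|^2$ for some $C_1>0$. Hence, eventually,
\begin{equation}\label{eq:V}
 V'\le-a_1(1+\beta)V+C_1(\beta+k^{-3})\|\eta_0\|^2+Ck\delta^2L^{-2r}.
\end{equation}
Moreover, \eqref{eq:Eta0} and $k^3\rho\to0$ show that eventually, for some $C_2>0$,
\begin{equation}\label{eq:V0}
 (\|\eta_0\|^2)'\le k^{-3}\big(-\|\eta_0\|^2+C_2V\big).
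\end{equation}

\step5 We prove (i) and show that $\xi$ is eventually constant. By \eqref{eq:Delta}, \eqref{eq:V} and $\|\eta_0\|<1$, we have $V'\le(1+\beta)(C-a_1V)$ eventually. Thus $V$ is bounded and $\|\eta_1\|\le Ck^{-3}$. Now \eqref{eq:Theta} gives $|\chi'|\le C/k\to0$, so $b$ and $\beta$ are bounded by fact~(a). Since $\dot k=\beta\lambda$ and $k\to\infty$, it follows that
\begin{equation}\label{eq:Time}
 \int_{t_1}^\omega\lambda\,\mathrm dt=\infty .
\end{equation}
For every $\eps>0$, we eventually have $\theta'\le-\eps/2$ wherever $\theta>\eps$. Fact~(b) yields $\theta^+\to0$, and hence $\beta\to0$. Then \eqref{eq:V} gives $V'\le-a_1V+o(1)$, so $V\to0$.

By \eqref{eq:V0}, $\|\eta_0\|$ is eventually nonincreasing wherever it exceeds $1/2$. Therefore $\sup_{[t_0,\omega)}\|\eta_0\|<1$, and $\chi$ is bounded. As $\dot\xi=0$ whenever $\xi\ge\chi$, the function $\xi$ is bounded too. Thus $k_0=k-\xi\to\infty$, which forces $\omega=T$. This proves (i).

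Furthermore, $\lambda k^{-3}\ge1/(C\sigma)\ge\dot k_0/(C\Lambda)$ has infinite integral. So \eqref{eq:V0} and fact~(b) give $\eta_0\to0$. Eventually, then, $\chi<2\le\xi$, the function $\xi$ is constant, and by \eqref{eq:Rates}
\begin{equation}\label{eq:Slow}
 \beta+\rho\le2\Lambda/L .
\end{equation}

\step6 We show that $E$ is bounded and prove (ii) and (iii). Let $U=V+4C_1\|\eta_0\|^2$. By \eqref{eq:V}, \eqref{eq:V0}, \eqref{eq:Slow} and $\delta\le CE$, eventually
\[
 U'\le-\tfrac12k^{-3}U+CkE^2L^{-2r}.
\]
Using \eqref{eq:Slow} again, $\tilde U=k^{-4}L^{2r}U$ eventually satisfies $\tilde U'\le k^{-3}(-\frac14\tilde U+CE^2)$. Hence $\tilde U\le CE^2$ by fact~(a). For $X_j\coloneqq L^r\eta_j=\lambda^{r-j}e^{(j)}$, this means
\begin{equation}\label{eq:X}
 k^{-3}\|X_0\|+\sum_{j=1}^{r-1}\|X_j\|\le CE/k .
\end{equation}
We have $v=-c_1k^2X_0-k^5\sum_{j=1}^{r-1}c_jX_j$ and $X_j'=X_{j+1}+(r-j)(\beta+\rho)X_j$, where $X_r=e^{(r)}$. As $c_{r-1}=1$, differentiating $v$ and using \eqref{eq:Slow} and \eqref{eq:X} gives
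\begin{equation}\label{eq:v}
 v'=-k^5\big(e^{(r)}+g\big),\qquad \|g\|\le CE/k .
\end{equation}

Note that $\delta\le C(E^\mu+E/k)$. By \eqref{eq:Sectorv} and \eqref{eq:v}, there are $t_2<T$ and $C_3,C_4>0$ such that, on $[t_2,T)$,
\[
 (\|v\|^2)'\le0\ \text{ wherever }\ \|v\|>C_3(E^\mu+E/k),\qquad \|e^{(r)}\|\le C_4(\|v\|+E^\mu+E/k).
\]
Choose $t_3\in[t_2,T)$ with $k(t_3)\ge2C_4(C_3+1)$. On $[t_3,T)$, fact~(a) gives
\begin{equation}\label{eq:vbound}
 \|v\|\le\|v(t_3)\|+C_3\big(E^\mu+E/k(t_3)\big),
\end{equation}
and therefore
\[
 E\le E(t_3)+C_4\|v(t_3)\|+C_4(C_3+1)E^\mu+\tfrac12E .
\]
Since $\mu<1$, the function $E$ is bounded. By \eqref{eq:vbound} and \eqref{eq:uv}, $v$ and $u$ are bounded. By \eqref{eq:X}, $\|e^{(j)}\|/\sigma^{r-j}\le Ck^2/L\to0$ for $j<r$, and Step~3 gives $z_j-e^{(j)}\to0$. This proves (ii) and (iii). From \eqref{eq:uv} and \eqref{eq:v} we also obtain
\begin{equation}\label{eq:Small}
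 u-v\to0,\qquad g\to0 .
\end{equation}

\step7 We prove (iv). Write $\zeta(t)=\oT(x)(t)$. For almost all $t$, the continuous map $f(\zeta(t),\cdot)$ is coercive by \eqref{eq:Growth}, and hence onto by Brouwer's theorem. It is injective by assumption. So $u^\star(t)$ is well defined, and $\gamma_0\|u^\star(t)\|\le\|\yr^{(r)}(t)\|+\gamma_1[x]_t^p$ is essentially bounded.

A bounded, uniformly continuous function is a uniform limit of bounded Lipschitz functions. We may therefore assume that $\bar u$ is Lipschitz. Take $D>\esslimsup\|u^\star-\bar u\|$ and $R>D/\cos\alpha$. Let $\mathcal B$ be a closed ball containing almost all values of $u$, $v$, $\bar u$ and $u^\star$. Consider the compact set of all $(\zeta,a,\bar a,a^\star)\in\cZ\times\mathcal B^3$ with
\[
 \|a^\star-\bar a\|\le D,\qquad \|a-\bar a\|\ge R .
\]
On this set $a\ne a^\star$, and the angle between $a-\bar a$ and $a-a^\star$ is at most $\arcsin(D/R)<\pi/2-\alpha$. The vector $f(\zeta,a)-f(\zeta,a^\star)$ is nonzero and makes an angle of at most $\alpha$ with $a-a^\star$. Its angle with $a-\bar a$ is thus less than $\pi/2$. By compactness, there is $\eps>0$ such that on the whole set
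\begin{equation}\label{eq:Angle}
 \langle a-\bar a,f(\zeta,a)-f(\zeta,a^\star)\rangle\ge\eps .
\end{equation}

We have $e^{(r)}=f(\zeta,u)-f(\zeta,u^\star)$ and $\bar u'=\dot{\bar u}/\lambda\to0$. By \eqref{eq:v}, \eqref{eq:Small} and the uniform continuity of $f$ on $\cZ\times\mathcal B$,
\[
 (\|v-\bar u\|^2)'=-2k^5\big(\langle v-\bar u,f(\zeta,v)-f(\zeta,u^\star)\rangle+o(1)\big).
\]
By \eqref{eq:Angle}, this is eventually at most $-\eps$ wherever $\|v-\bar u\|>R$. Fact~(b), \eqref{eq:Time} and \eqref{eq:Small} yield $\limsup\|u-\bar u\|\le R$. Taking the infimum over $R$ and $D$ gives \eqref{eq:Oracle}.

\step8 We prove (v). The map $(\zeta,a)\mapsto(\zeta,f(\zeta,a))$ is continuous and injective on the compact set $\cZ\times\mathcal B$. So its image is compact and its inverse is uniformly continuous. The image contains $(\zeta(t),\yr^{(r)}(t))$ for almost all $t$, and by continuity for all $t$. Hence $u^\star$ is uniformly continuous. Now \eqref{eq:Oracle} with $\bar u=u^\star$ gives $u-u^\star\to0$, and therefore $e^{(r)}=f(\zeta,u)-f(\zeta,u^\star)\to0$.
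\end{proof}

\begin{rem}
Step~6 shows that $x$ is Lipschitz on $[t_0,T)$. The condition on $\oT(x)$ in (v) can therefore be checked in advance. It holds if the components of $\oT(x)$ are uniformly continuous disturbances, current values of $x$, values of $x$ with constant delay, or states of bounded-input bounded-state stable ordinary differential equations with continuous right-hand side driven by $x$.
\end{rem}

\begin{rem}
For a funnel that does not close, bounded gains suffice to keep the error inside. Let $T=\infty$ and $\inf\sigma>0$, and replace the condition $k_0\to\infty$ in \eqref{eq:Design} by $k_0\equiv0$. If $k=\xi$ were unbounded, Steps~3 and~4 and the first two paragraphs of Step~5 would show that $\xi$ is bounded. So $k$ is bounded. Step~2 then gives (i) and the boundedness of $u$ and $x$. Since $\nu$ is nondecreasing and bounded, $z$ is bounded by \eqref{eq:W}. Statements (iii)--(v) are not claimed in this case.
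\end{rem}

\section{Sharpness and examples}

We first show that more information does not improve the factor in \eqref{eq:Oracle}. Let $t_0=0$, $\yr=0$ and $x(0)=0$, and put $\tau(t)=\min\{1,T-t\}$. If $T<\infty$, then \eqref{eq:Design} implies $\int_0^T\mathrm dt/\sigma=\infty$, hence $\sigma\to0$ and $\sigma\le\Lambda(T-t)$. So for finite and infinite $T$, the controller \eqref{eq:FC} achieves $y=o(\tau^r)$.

A \emph{causal controller} is a rule $u(t)=\cK(x|_{[0,t]})$ defined on some set of admissible histories. We require that, along every continuous $x:[0,T)\to\R^{rm}$ with $x(0)=0$, the times with admissible history form an interval $[0,\omega_x)$, $\omega_x>0$, on which $u$ is c\`adl\`ag. Such a controller may use $y,\dots,y^{(r-1)}$, unlimited memory, sampling and switching, and it may be designed for the family of systems below.

Let $m\ge2$ and $\alpha\in[0,\pi/2)$. Let $\Gamma_\pm$ rotate the first two coordinates by $\pm\alpha$ and fix the others. For $m=1$, let $\alpha=0$ and $\Gamma_\pm=1$. Consider the systems
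\begin{equation}\label{eq:Family}
 y^{(r)}(t)=\Gamma(t)\big(u(t)-d(t)\big),\qquad \Gamma(t)\in\{\Gamma_+,\Gamma_-\},\qquad \|d(t)\|\le1,
\end{equation}
with measurable $\Gamma$ and $d$. They belong to $\cS^{m,r}$, are monotone with angle $\alpha$, and have $u^\star=d$. On each of them, \eqref{eq:FC} achieves $\limsup_{t\to T}\|u(t)\|\le1/\cos\alpha$.

\begin{thm}\label{Thm:Lower}
Let $0<R<1/\cos\alpha$. For every causal controller, there are a system \eqref{eq:Family} and a maximal closed-loop solution which violates at least one of the following three properties: it is defined on $[0,T)$; $y(t)=o(\tau(t)^r)$ as $t\to T$; $\limsup_{t\to T}\|u(t)\|<R$.
\end{thm}

\begin{proof}
Let $\eps=(1-R\cos\alpha)/3$ and let $\mathbf e$ be the first unit vector. We construct the system and the solution together, starting at $s_0=0$. Suppose that $x$ is given and admissible on $[0,s_i]$, so that $u_i=u(s_i)$ is determined. Since $\Gamma_+^\top\mathbf e+\Gamma_-^\top\mathbf e=2\cos\alpha\,\mathbf e$, we can choose $\Gamma_i\in\{\Gamma_+,\Gamma_-\}$ with $\langle\mathbf e,\Gamma_iu_i\rangle\ge-\cos\alpha\,\|u_i\|$. Put $d_i=-(1-\eps)\Gamma_i^\top\mathbf e$, and continue $x$ with the constant derivative
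\[
 y^{(r)}=\Gamma_i(u_i-d_i).
\]
Let $s_{i+1}$ be the first later time at which the resulting input satisfies $\|u-u_i\|\ge\eps$. By right-continuity, $s_{i+1}>s_i$. If there is no such time, let $s_{i+1}$ be the end of the admissible interval and stop. On $[s_i,s_{i+1})$ define
\[
 \Gamma(t)=\Gamma_i,\qquad d(t)=d_i+u(t)-u_i .
\]
Then $\|d(t)\|\le1$, and \eqref{eq:Family} holds on $[0,\omega)$, where $\omega=\sup_is_i$. For $t\ge\omega$, set $\Gamma=\Gamma_+$ and $d=0$.

This solution is maximal. Indeed, if $\omega<T$, then either the history at $\omega$ is inadmissible, or there are infinitely many $s_i$ and $u$ has no left limit at $\omega$.

Suppose that $\omega=T$ and $\limsup\|u\|<R$. For $t\in[s_i,s_{i+1})$ close to $T$, we have $\|u_i\|\le R+\eps$, and hence
\[
 \langle\mathbf e,y^{(r)}(t)\rangle\ge1-\eps-(R+\eps)\cos\alpha\ge\eps .
\]
The $r$-th forward difference of $\langle\mathbf e,y\rangle$ at $t$ with step $h=\tau(t)/(2r)$ is thus at least $\eps h^r$. So $\|y\|\ge2^{-r}\eps h^r$ somewhere in $[t,t+\tau(t)/2]$. As $\tau$ is nonincreasing, $y$ is not $o(\tau^r)$.
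\end{proof}

\begin{rem}\label{Rem:Growth}
Exponents $p>r$ cannot be admitted in Definition~\ref{Def:Class}. The obstruction is the one found in \cite{MPD94}. Consider
\[
 y^{(r)}=|y^{(r-1)}|^{\ell}+u,\qquad \ell=p/(r-1),\qquad x(0)=(0,\dots,0,a),\qquad \yr=0 .
\]
Take any error feedback for which there are $M,\eps>0$, independent of $a$, such that $|u|\le M$ as long as $t\le\eps$ and $|y|\le\eps$. This covers \eqref{eq:FC} and every ordinary differential equation controller with continuous data whose initial state depends only on $e(0)$.

Let $a>0$ with $a^\ell\ge2M$. As long as the two restrictions hold, $g=y^{(r-1)}$ satisfies $\dot g\ge g^\ell/2$. Hence $g(s)\le C(t-s)^{-1/(\ell-1)}$ for $s<t$, with $C$ depending only on $\ell$. Taking $s=0$, and using Taylor's formula, we get
\[
 t\le Ca^{1-\ell},\qquad 0\le y(t)\le Ct^{\,r-1-1/(\ell-1)} ,
\]
where the last exponent is positive because $p>r$. For large $a$, neither restriction becomes active, so the solution does not exist beyond the time $Ca^{1-\ell}$.
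\end{rem}

We close with two examples. The first is the pendulum $\ddot y+a\sin y=bu$ with $\yr(t)=\frac12\cos t$, which is simulated in \cite{DSB25}. Let $T=\infty$. For all $a\in\R$, $b>0$ and all initial velocities, the controller \eqref{eq:FC} enforces any given funnel containing $e(0)$, and
\[
 u(t)-\frac{\ddot y_{\rm ref}(t)+a\sin\yr(t)}{b}\to0 .
\]
It thus recovers the feedforward torque from the position error alone.

The second example is
\[
 y^{(3)}=\dot y^2+|\ddot y|^{4/3}+d(t)+(2+\sin\ddot y)\,u+\tfrac12\sin u,\qquad d\in L^\infty(\Rp,\R).
\]
It lies outside the class of \cite{SB26}, and its uncontrolled solutions can blow up in finite time. It belongs to $\cS^{1,3}$ with $p=8/3$ and has angle $0$. If $u^\star$ takes its values in a compact interval $I$ near $T$, then \eqref{eq:Oracle}, with $\bar u$ the midpoint of $I$, shows that the distance from $u(t)$ to $I$ tends to zero. This holds however irregular $d$ is.

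\section{Conclusion}

For systems of known relative degree with a positive definite input sector and subcritical growth, neither output derivatives nor known bounds are needed for exact tracking with prescribed transient behaviour and bounded input. If the system is monotone in the input with an angle below $\pi/2$, the same controller recovers every uniformly continuous ideal input, and its worst-case asymptotic input amplitude is the least possible.

These are results on what can be achieved with exact measurements. The gains of \eqref{eq:FC} grow rapidly, the optimality statement does not concern the transient peak of the input, and no robustness against measurement noise is claimed. Natural next questions are whether \eqref{eq:Oracle} can be achieved with gains as moderate as those of the input filter, and what remains of it at a given noise level.

\small
\begin{thebibliography}{99}
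\bibitem{AK99} A.~N. Atassi and H.~K. Khalil. A separation principle for the stabilization of a class of nonlinear systems. \emph{IEEE Trans. Automat. Control} 44, 1999.
\bibitem{BIR21} T.~Berger, A.~Ilchmann and E.~P. Ryan. Funnel control of nonlinear systems. \emph{Math. Control Signals Systems} 33, 2021.
\bibitem{BIR25} T.~Berger, A.~Ilchmann and E.~P. Ryan. Funnel control -- a survey. \emph{Annual Reviews in Control} 60, 2025.
\bibitem{BLR18} T.~Berger, H.~H. L\^e and T.~Reis. Funnel control for nonlinear systems with known strict relative degree. \emph{Automatica} 87, 2018.
\bibitem{BR18} T.~Berger and T.~Reis. The funnel pre-compensator. \emph{Int. J. Robust Nonlinear Control} 28, 2018.
\bibitem{BA05} E.~Bullinger and F.~Allg\"ower. Adaptive $\lambda$-tracking for nonlinear higher relative degree systems. \emph{Automatica} 41, 2005.
\bibitem{CK19} D.~Chowdhury and H.~K. Khalil. Funnel control for nonlinear systems with arbitrary relative degree using high-gain observers. \emph{Automatica} 105, 2019.
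\bibitem{DSB25} D.~Dennst\"adt, J.~Schaa and T.~Berger. Funnel control with input filter for nonlinear systems of relative degree two. arXiv:2512.17806, 2025.
\bibitem{DBR20} I.~S. Dimanidis, C.~P. Bechlioulis and G.~A. Rovithakis. Output feedback approximation-free prescribed performance tracking control for uncertain MIMO nonlinear systems. \emph{IEEE Trans. Automat. Control} 65, 2020.
\bibitem{EK92} F.~Esfandiari and H.~K. Khalil. Output feedback stabilization of fully linearizable systems. \emph{Int. J. Control} 56, 1992.
\bibitem{FK08} L.~B. Freidovich and H.~K. Khalil. Performance recovery of feedback-linearization-based designs. \emph{IEEE Trans. Automat. Control} 53, 2008.
\bibitem{GPKBV26} A.~K. Gkesoulis, H.~E. Psillakis, G.~C. Karras, C.~P. Bechlioulis and K.~P. Valavanis. On prescribed performance differentiation and output-feedback tracking control of uncertain Euler--Lagrange systems. arXiv:2611.35947, 2026.
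\bibitem{GVKB26} A.~K. Gkesoulis, C.~K. Verginis, G.~C. Karras and C.~P. Bechlioulis. Integrating prescribed performance and RISE control for asymptotic tracking of uncertain high-order nonlinear systems. arXiv:2610.04465, 2026.
\bibitem{HK19} J.~Holloway and M.~Krstic. Prescribed-time output feedback for linear systems in controllable canonical form. \emph{Automatica} 107, 2019.
\bibitem{HLS07} N.~Hovakimyan, E.~Lavretsky and A.~Sasane. Dynamic inversion for nonaffine-in-control systems via time-scale separation. Part~I. \emph{J. Dyn. Control Syst.} 13, 2007.
\bibitem{IR09} A.~Ilchmann and E.~P. Ryan. Performance funnels and tracking control. \emph{Int. J. Control} 82, 2009.
\bibitem{IRS02} A.~Ilchmann, E.~P. Ryan and C.~J. Sangwin. Tracking with prescribed transient behaviour. \emph{ESAIM Control Optim. Calc. Var.} 7, 2002.
\bibitem{IRT07} A.~Ilchmann, E.~P. Ryan and P.~Townsend. Tracking with prescribed transient behavior for nonlinear systems of known relative degree. \emph{SIAM J. Control Optim.} 46, 2007.
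\bibitem{KK04} P.~Krishnamurthy and F.~Khorrami. Dynamic high-gain scaling: state and output feedback with application to systems with ISS appended dynamics driven by all states. \emph{IEEE Trans. Automat. Control} 49, 2004.
\bibitem{Lan22} L.~Lanza. Output feedback control with prescribed performance via funnel pre-compensator. \emph{Math. Control Signals Systems} 34, 2022.
\bibitem{Lan24} L.~Lanza. Exact output tracking in prescribed finite time via funnel control. \emph{Automatica}, 2024.
\bibitem{LT19} J.~G. Lee and S.~Trenn. Asymptotic tracking via funnel control. \emph{Proc. 58th IEEE Conf. Decision and Control}, 2019.
\bibitem{Lev03} A.~Levant. Higher-order sliding modes, differentiation and output-feedback control. \emph{Int. J. Control} 76, 2003.
\bibitem{MPD94} F.~Mazenc, L.~Praly and W.~P. Dayawansa. Global stabilization by output feedback: examples and counterexamples. \emph{Systems Control Lett.} 23, 1994.
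\bibitem{MD91} D.~E. Miller and E.~J. Davison. An adaptive controller which provides an arbitrarily good transient and steady-state response. \emph{IEEE Trans. Automat. Control} 36, 1991.
\bibitem{PJ26} C.~K. Paul and P.~Jagtap. Velocity-free funnel control of Euler--Lagrange systems: an artificial-delay approach. arXiv:2611.16707, 2026.
\bibitem{PJ04} L.~Praly and Z.-P. Jiang. Linear output feedback with dynamic high gain for nonlinear systems. \emph{Systems Control Lett.} 53, 2004.
\bibitem{SB26} J.~Schaa and T.~Berger. Funnel control with input filter for nonlinear systems of higher relative degree. arXiv:2605.19777, 2026.
\bibitem{TB26} P.~S. Trakas and C.~P. Bechlioulis. Output feedback adaptive performance control. arXiv:2608.15758, 2026.
\end{thebibliography}

\end{document}
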